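# EXACT CONDITIONS IN THE LAGRANGE MULTIPLIER AND SANDWICH THEOREMS FOR CONVEX RELATIONS

Claude

*Autonomous unpublished manuscript*

## Abstract.

We replace the semi-continuity and openness hypotheses in Borwein's Lagrange multiplier and sandwich theorems by necessary and sufficient conditions. We do this for a single program with values in $L_p$, and for a fixed constraint with closed feasible set when the objective varies. For inequality constraints in a Banach lattice and values in an infinite dimensional $L_p$, $p<\infty$, calmness always yields a multiplier if and only if the lattice is $p$-convex.

## Introduction.

Borwein [4] considered convex set-valued programs with values in an order complete space with normal cone. He proved that a Lagrange multiplier exists if the perturbation relation is lower semi-continuous at zero. Later vector-valued versions ([7], [17]) also rest on sufficient conditions of interior type. For real values more is known: a multiplier exists exactly when the value function is calm [5], and uniformly bounded multipliers correspond to error bounds ([2], [11]).

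Here we obtain exact conditions for vector values. Theorem 3.1 treats a single program with a normed perturbation space and values in $L_p$. Theorem 3.2 determines when, for inequality constraints in a Banach lattice, its condition reduces to calmness. Theorem 3.3 gives the weakest constraint qualification for a constraint with closed feasible set, in three settings: Borwein's full generality and, for constraints between Banach spaces, objectives in order complete Banach lattices or in one infinite dimensional $L_p$. Theorem 3.4 contains the corresponding sandwich theorems.

## 1.

All spaces are real Hausdorff topological vector spaces, and all cones contain zero. A *target* is a space $Y$ ordered by a pointed, normal convex cone $S$, such that every non-empty set with a lower bound has an infimum. The cone need not generate $Y$.

We use the terminology of [4]. A relation $H\colon X\to Z$ is *convex* if its graph $\operatorname{Gr}H$ is convex. It is *lower semi-continuous* at a point $x_0$ of its domain if $H^{-1}(W)$ is a neighbourhood of $x_0$ for every open $W$ meeting $H(x_0)$. It is *open at zero* if $H^{-1}$ is lower semi-continuous at zero. An inequality between sets is to hold for all their elements.

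For convex relations $F\colon X\to Y$ and $H\colon X\to Z$, the program

$$\mu=\inf\{y\mid y\in F(x),\ 0\in H(x)\}\tag{1.1}$$

has the convex *perturbation relation* $K=FH^{-1}$, and $\mu=\inf K(0)$. A *multiplier* is a continuous linear $T\colon Z\to Y$ with

$$y+Tz\ge\mu\qquad\text{for all }(z,y)\in\operatorname{Gr}K.\tag{1.2}$$

We quote two results from [4, Theorems 3.1 and 3.2], valid for every target.

**(B1)** If $K$ is convex and lower semi-continuous at zero, and $K(0)\ge\mu$, then (1.2) has a continuous linear solution. This applies to (1.1) if $H$ is open at zero and $F$ is lower semi-continuous at a point of $H^{-1}(0)$.

**(B2)** If $H_1,H_2\colon X\to Y$ are convex, $H_1\ge H_2$ pointwise, and $H_1$ is lower semi-continuous at a point of the domain of $H_2$, then $H_1\ge L\ge H_2$ for some continuous affine $L$.

Let the *feasible set* $C=H^{-1}(0)$ be non-empty. We call $H$ *qualified for $Y$* if (1.1) has a multiplier for every convex $F$ which is bounded below on $C$ and lower semi-continuous at some point of $C$. Every program can be written with such an objective: take $X=Y$, the identity as objective and $K^{-1}$ as constraint.

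Put $\hat X=X\times\mathbf R$, with norm $\|x\|+|t|$ if $X$ is normed, and define convex cones

$$\Gamma=\{(t(x,1),tz)\mid t\ge0,\ z\in H(x)\},\qquad P=\overline{\{t(c,1)\mid t\ge 0,\ c\in C\}}.\tag{1.3}$$

If $C$ is closed, then $(x,1)\in P$ exactly when $x\in C$.

Throughout, $1\le p\le\infty$ and $1/p+1/q=1$, with the usual conventions at the endpoints. A Banach lattice is *$p$-convex* with constant $a$, or *$p$-concave* with constant $b$, if respectively

$$\Big\|\big(\textstyle\sum|w_j|^p\big)^{1/p}\Big\|\le a\big(\sum\|w_j\|^p\big)^{1/p},\qquad \big(\sum\|w_j\|^p\big)^{1/p}\le b\Big\|\big(\sum|w_j|^p\big)^{1/p}\Big\|$$

for all finite families. These expressions are defined by Krivine's calculus [9, 1.d].

A *function space* is a Banach function space $Y$ over a finite measure $\nu$, with $L_\infty\subset Y\subset L_1$ and the Fatou property. Write $Y'$ for its associate space, with norm $\|\cdot\|'$. A measurable $y$ belongs to $Y$ exactly when

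$$\sup\Big\{\int v|y|\,d\nu\ \Big|\ v\ge0\text{ simple},\ \|v\|'\le1\Big\}\tag{1.4}$$

is finite, and this number is then $\|y\|$ [9, 1.b]. If $Y$ is $p$-concave with constant $b$, then $Y'$ is $q$-convex with constant $b$ [9, 1.d.4]. All spaces $L_p$ are taken over $\sigma$-finite measures, so they are lattice isometric to function spaces. The infinite dimensional ones contain $\ell_p$ lattice isometrically.

Finally, for $e_1,\dots,e_n$ in a normed space $E$, set

$$m_p(e_1,\dots,e_n)=\inf\Big\{\big(\textstyle\sum_j\|w_j\|^p\big)^{1/p}\ \Big|\ e_i=\sum_j a_{ij}w_j,\ \|(a_{ij})_j\|_q\le1\text{ for all }i\Big\},\tag{1.5}$$

the infimum being over finite families $(w_j)$ in $E$. This measure of size comes from the theory of $p$-compact sets [16]. It equals $\|e_1\|$ when $n=1$, and $\max\|e_i\|$ when $p=\infty$.

It is a norm on $E^n$. For the triangle inequality, take representations of sizes $\alpha,\beta>0$ and put $\theta=\alpha/(\alpha+\beta)$. Multiply their coefficients by $\theta^{1/q}$ and $(1-\theta)^{1/q}$ respectively, divide their vectors by the same numbers, and concatenate. The result has size $\alpha+\beta$.

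## 2. Properties of cones and positive operators.

We first compute the $m_p$-distance to a cone. The factorization in part (b) is a finite form of Maurey's theorem [10].

PROPOSITION 2.1. *Let $P$ be a convex cone in a normed space $E$, and for $e\in E^n$ put*

$$d_p(e)=\inf\{m_p(e_1-c_1,\dots,e_n-c_n)\mid c_i\in P\}.\tag{2.1}$$

(a) *Every bounded linear $A\colon E\to L_p$ satisfies $\|\bigvee_i|Ae_i|\|\le\|A\|m_p(e)$. If $A(P)\ge0$, then $\|\bigvee_i(Ae_i)^-\|\le\|A\|d_p(e)$.*

(b) *For each $e$ there is a linear $A\colon E\to\ell_p^n$ with $\|A\|\le1$, $A(P)\ge0$ and $\|\bigvee_i(Ae_i)^-\|\ge d_p(e)$.*

PROOF. (a) For a representation as in (1.5), Hölder's inequality gives $|Ae_i|\le(\sum_j|Aw_j|^p)^{1/p}$. This proves the first assertion. The second follows from $(Ae_i)^-\le|A(e_i-c_i)|$.

(b) The function $d_p$ is sublinear, vanishes on $P^n$ and is at most $m_p$. By the Hahn–Banach theorem there are linear functionals $f_i$, non-negative on $P$, with

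$$-\textstyle\sum_i f_i(e_i)=d_p(e),\qquad |\sum_i f_i(e_i')|\le m_p(e')\quad(e'\in E^n).$$

Choosing the coefficients in (1.5) to give equality in Hölder's inequality, we get

$$\textstyle\sum_i\big(\sum_j|f_i(w_j)|^p\big)^{1/p}\le\big(\sum_j\|w_j\|^p\big)^{1/p}\tag{2.2}$$

for every finite family $(w_j)$.

Omit the indices with $f_i=0$; the corresponding coordinates of $A$ will be zero. We claim that there are $\tau_i>0$ with $\|\tau\|_q\le1$ such that $A=(f_i/\tau_i)_i$ has norm at most one. For $p=1$ take $\tau_i=1$, and for $p=\infty$ take $\tau_i=\|f_i\|$.

For $1<p<\infty$, let $D$ be the closure of the set of vectors $(\sum_j|f_i(w_j)|^p)_i$ with $\sum_j\|w_j\|^p\le1$. Concatenating rescaled families shows that $D$ is convex, and (2.2) shows that it is compact. Let $\delta$ maximize $\sum_i\delta_i^{1/p}$ on $D$. Since $D$ contains a strictly positive vector and $s^{1/p}$ has infinite slope at zero, every $\delta_i$ is positive. The first order condition at $\delta$ gives

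$$\textstyle\sum_i\delta_i^{-1/q}|f_i(w)|^p\le\sum_i\delta_i^{1/p}\le1\qquad(\|w\|\le1).$$

Thus $\tau_i=\delta_i^{1/(pq)}$ proves the claim.

In all cases $A(P)\ge0$, and

$$d_p(e)=-\textstyle\sum_i\tau_i(Ae_i)_i\le\|\tau\|_q\,\big\|\bigvee_i(Ae_i)^-\big\|_p.\qquad\square$$

The next proposition adapts to cones the duality method of the extension theorems of Lévy [8] and Pisier [13, Theorem 4]; see also [15]. In particular, the pairing of $p$-convexity with $p$-concavity, here and in Theorem 3.2 (a), is Pisier's.

PROPOSITION 2.2. *Let $Z$ be normed and let $Y$ be a function space which is $p$-concave with constant $b$. Let $\Lambda\subset Z\times Y$ be a convex cone such that*

$$\big\|\textstyle\bigvee_i y_i^-\big\|\le M\,m_p(z_1,\dots,z_n)\tag{2.3}$$

*for all finite families $(z_i,y_i)$ in $\Lambda$. Then there is a linear $T\colon Z\to Y$ with $\|T\|\le bM$ and $y+Tz\ge0$ on $\Lambda$.*

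PROOF. On the space of $Z$-valued simple functions, modulo null sets, define the seminorm

$$\pi(u)=\inf\Big\{\textstyle\sum_j\|v_j\|'\|w_j\|\ \Big|\ u=\sum_jv_jw_j\Big\},$$

where the sums are finite, the $v_j$ are real simple functions and $w_j\in Z$. Suppose a simple function $(u,\eta)$ takes the values $(z_k,y_k)\in\Lambda$ on the sets $\Omega_k$ of a partition. Put $I(\eta)=\sum_k\int_{\Omega_k}y_k\,d\nu$. This is independent of the partition, additive and positively homogeneous. We claim that

$$I(\eta)\ge-bM\pi(u).\tag{2.4}$$

Take a representation of $u$ and discard its zero terms. Refine the partition so that each $v_j$ is constant on each $\Omega_k$, and discard null sets. Put $\lambda_j=\|v_j\|'\|w_j\|$ and $\lambda=\sum\lambda_j$. Rescale so that $\|w_j\|=\lambda_j^{1/p}$ and $\|v_j\|'=\lambda_j^{1/q}$. Then $\rho=(\sum|v_j|^q)^{1/q}$ satisfies $\|\rho\|'\le b\lambda^{1/q}$.

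Let $\rho_k$ be the value of $\rho$ on $\Omega_k$. If $\rho_k=0$, then $z_k=0$, and $y_k\ge0$ by (2.3). Over the remaining indices, the family $(z_k/\rho_k)$ has $m_p$-norm at most $\lambda^{1/p}$. So $h=\bigvee_k(y_k/\rho_k)^-$ has norm at most $M\lambda^{1/p}$, and

$$I(\eta)\ge-\int\rho h\,d\nu\ge-bM\lambda .$$

This proves (2.4).

Now define

$$\sigma(u)=\inf\{bM\pi(u+u')+I(\eta')\mid(u',\eta')\text{ simple with values in }\Lambda\}.$$

By (2.4) we have $-bM\pi\le\sigma\le bM\pi$, and $\sigma$ is sublinear. Let $\ell$ be a linear minorant of $\sigma$, and put $\beta_z(U)=\ell(1_Uz)$ for measurable $U$. Then $\beta_z$ is finitely additive, vanishes on null sets, depends linearly on $z$, and satisfies

$$\int v\,d|\beta_z|\le bM\|v\|'\|z\|\qquad(v\ge0\text{ simple}).\tag{2.5}$$

In particular $\beta_z\in L_\infty^*$. For $(z,y)\in\Lambda$ we have $\sigma(-1_Uz)\le\int_Uy\,d\nu$, so $y+\beta_z\ge0$ in $L_\infty^*$.

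Let $Tz$ be the image of $\beta_z$ under the band projection of $L_\infty^*$ onto $L_1$. Then $y+Tz\ge0$ on $\Lambda$, and $|Tz|\le|\beta_z|$. By (1.4) and (2.5), $Tz\in Y$ and $\|Tz\|\le bM\|z\|$. $\square$

For general targets we need a completion which carries a suitable topology.

PROPOSITION 2.3. *Let $P$ be a closed convex cone in a topological vector space $E$. There are a target $(Y,S)$ and a continuous linear $J\colon E\to Y$ such that $J^{-1}(S)=P$, and $J(V)-S$ is a neighbourhood of zero whenever $V$ is one.*

PROOF. The space $E'=E/(P\cap-P)$, ordered by the image of $P$, is Archimedean because $P$ is closed. Write $E'=E_0\oplus E_1$ algebraically, where $E_0$ is the span of the positive cone. Being directed and Archimedean, $E_0$ has a Dedekind completion $E_0^\delta$ [6, Section 2.1]. This is an order complete vector lattice which contains $E_0$ with its given order, and in which every element is the infimum of its majorants from $E_0$.

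Put $Y=E_0^\delta\oplus E_1$ and $S=(E_0^\delta)_+$, and let $J$ be the natural map. Then $J^{-1}(S)=P$. A non-empty set which is bounded below lies, together with its lower bounds, in one coset of $E_0^\delta$, and so has an infimum. Every $y\in Y$ has majorants in $J(E)$ and is their infimum.

For balanced neighbourhoods $V$ of zero in $E$, put

$$[V]=(J(V)+S)\cap(J(V)-S).$$

These sets are balanced and absorbing, and $[V']+[V']\subset[V]$ when $V'+V'\subset V$. They therefore form a base at zero for a vector topology, in which $J$ is continuous. Since $([V]+S)\cap([V]-S)=[V]$, the cone is normal.

If $y\in\overline S$ and $Je\ge y$, then $Je\in J(V)+S$, and hence $e\in V+P$, for every $V$. Thus $e\in P$, and taking the infimum gives $y\ge0$. So $S$ is closed. As $S$ is pointed, the topology is Hausdorff. $\square$

If $P$ spans $E$, this target is a vector lattice. Our last proposition reduces qualification to linear objectives.

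PROPOSITION 2.4. *A convex relation $H$ with $C\neq\emptyset$ is qualified for a target $Y$ if and only if, for every continuous linear $A\colon\hat X\to Y$ which is non-negative on $C\times\{1\}$, there is a continuous linear $T\colon Z\to Y$ with*

$$A\xi+Tz\ge0\qquad\text{for all }(\xi,z)\in\Gamma.\tag{2.6}$$

PROOF. For necessity, use the objective $x\mapsto A(x,1)$, whose value $\mu$ is non-negative.

Conversely, let $F$ be an objective as in the definition of qualification, with value $\mu$. Apply (B2) to $F$ and the relation with graph $C\times\{\mu\}$. This gives a continuous affine $L\le F$ with $L\ge\mu$ on $C$. Let $A$ be the linear map with $A(x,1)=L(x)-\mu$. Any solution of (2.6) is a multiplier for $F$. $\square$

## 3. The exact multiplier and sandwich theorems.

We begin with a single program.

THEOREM 3.1. (Multipliers in $L_p$) *Let $Z$ be normed, let $K\colon Z\to L_p$ be a convex relation with non-empty graph, and let $\mu\in L_p$ and $M\ge0$. Then (1.2) has a linear solution with $\|T\|\le M$ if and only if*

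$$\Big\|\bigvee_{i=1}^nt_i(\mu-y_i)^+\Big\|_p\le M\,m_p(t_1z_1,\dots,t_nz_n)\tag{3.1}$$

*for all $n$, all $(z_i,y_i)\in\operatorname{Gr}K$ and all $t_i\ge0$.*

PROOF. If $T$ solves (1.2), then $t_i(\mu-y_i)^+\le|T(t_iz_i)|$, and Proposition 2.1 (a) gives (3.1). For the converse, apply Proposition 2.2 with $b=1$ to

$$\Lambda=\{t(z,y-\mu)\mid t\ge0,\ y\in K(z)\}.\qquad\square\tag{3.2}$$

For $p<\infty$ the case $n=1$ of (3.1) is not enough (Example 4.4 (c)). For inequality constraints, however, one can hope for a condition on the value function alone.

Let $Z$ and $Y$ be Banach lattices. Call $K$ *monotone* if $K(z)\subset K(z')$ whenever $z\le z'$. This holds for a constraint $g(x)\le0$, where $H(x)=g(x)+Z_+$. Suppose $K(0)$ is non-empty with infimum $\mu$. Call $K$ *calm* with constant $M$ if, for all $z\ge0$ of sufficiently small norm, $k(z)=\inf K(z)$ exists and

$$\|k(z)-\mu\|\le M\|z\|.\tag{3.3}$$

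Here $K(z)$ may be empty for every $z$ outside $Z_+$.

THEOREM 3.2. (Calmness) *Let $Z$ be a Banach lattice.*

(a) *Suppose $Z$ is $p$-convex with constant $a$, and $Y$ is a function space which is $p$-concave with constant $b$. A monotone convex $K\colon Z\to Y$ with value $\mu=\inf K(0)$ has a multiplier if and only if it is calm. If it is calm with constant $M$, there is a positive multiplier of norm at most $abM$. For $Y=L_\infty$ the same holds for every $Z$, with bound $M$.*

(b) *Suppose $p<\infty$, $Y$ is an infinite dimensional $L_p$, and $Z$ is not $p$-convex. Then some calm monotone convex $K\colon Z\to Y$ has no multiplier.*

PROOF. (a) Let $T$ be a multiplier, $z\ge0$ and $y_0\in K(0)$. By monotonicity $y_0+nTz\ge\mu$ for all $n$, so $Tz\ge0$. Also $k(z)$ exists and $\mu-Tz\le k(z)\le\mu$. Hence $K$ is calm.

Conversely, assume (3.3). Take $(z_i,y_i)\in\operatorname{Gr}K$ and $t_i\ge0$, and put $z=\bigvee_i(t_iz_i)^+$. For small $s>0$ and every $y_0\in K(0)$,

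$$(1-st_i)y_0+st_iy_i\in K(st_iz_i)\subset K(sz).$$

Taking the infimum over $y_0$ gives $k(sz)\le\mu+st_i(y_i-\mu)$. Since also $k(sz)\le\mu$,

$$s\textstyle\bigvee_it_i(\mu-y_i)^+\le\mu-k(sz).$$

It follows that

$$\big\|\textstyle\bigvee_it_i(\mu-y_i)^+\big\|\le M\|z\|\le aM\,m_p(t_1z_1,\dots,t_nz_n).\tag{3.4}$$

The last inequality uses $p$-convexity and the bound $z\le(\sum|w_j|^p)^{1/p}$, valid for each representation in (1.5). Proposition 2.2, applied to (3.2), gives the multiplier.

If $Y=L_\infty$, the first inequality of (3.4) with $n=1$ already implies (3.1) for $p=\infty$, whatever $Z$ is.

(b) Fix an integer $d\ge p$. Let $w_1,\dots,w_m\ge0$ in $Z$, with $w=(\sum w_j^p)^{1/p}\ne0$. We build a concave map from this family.

By compactness in $\mathbf R^m$ and Krivine's calculus, there are finitely many vectors $u_l=\sum_ja_{lj}w_j$, with $a_{lj}\ge0$ and $\|(a_{lj})_j\|_q\le1$, such that $w\le2\bigvee_lu_l$. Choose a positive functional $\psi$ of norm one with $\psi(w)=\|w\|$. The sublinear functional $(x_l)\mapsto\psi(\bigvee_l x_l)$ has a linear minorant which agrees with it at $(u_l)$. The components $\psi_l$ of this minorant satisfy

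$$\psi_l\ge0,\qquad\textstyle\sum_l\psi_l=\psi,\qquad\beta:=\sum_l\psi_l(u_l)\ge\|w\|/2.$$

Let $\Sigma$ be the set of $l$ with $\beta_l:=\psi_l(u_l)>0$. Give $l$ the probability $\beta_l/\beta$, and give $\Sigma^d$ the product measure. Define $\phi_0\colon Z_+\to L_p(\Sigma^d)$ by

$$\phi_0(z)(l_1,\dots,l_d)=\beta\min_{i\le d}\frac{\psi_{l_i}(z)}{\beta_{l_i}}.\tag{3.5}$$

This map is non-negative, increasing and concave. The $d$-th power of the minimum is at most the product, so

$$\|\phi_0(z)\|_p\le\|\phi_0(z)\|_d\le\sum_{l\in\Sigma}\psi_l(z)\le\|z\|.\tag{3.6}$$

Identify $L_p(\Sigma^d)$ isometrically with a sublattice of $Y$. Suppose that $\varepsilon>0$ and that a bounded linear $T\colon Z\to Y$ satisfies $T\ge\varepsilon\phi_0$ on $Z_+$. For $s=(l_1,\dots,l_d)$ put $z_s=u_{l_1}+\dots+u_{l_d}$. Then $\phi_0(z_s)(s)\ge\beta$, and so

$$\varepsilon\beta1_{\{s\}}\le Tz_s\le d\big(\textstyle\sum_j|Tw_j|^p\big)^{1/p}.$$

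Taking the supremum over $s$, and then norms, yields

$$\varepsilon\|w\|\le2d\,\|T\|\big(\textstyle\sum_j\|w_j\|^p\big)^{1/p}.\tag{3.7}$$

As $Z$ is not $p$-convex, for each $n\ge1$ there is a family with $\|w\|\ge4^n(\sum\|w_j\|^p)^{1/p}>0$. Let $\phi_n\colon Z_+\to Y$ be the corresponding map, and put $\phi=\sum2^{-n}\phi_n$. Define $K(z)=-\phi(z)+Y_+$ for $z\ge0$, and $K(z)=\emptyset$ otherwise. This relation is convex and monotone, has $\mu=0$, and is calm by (3.6). A multiplier would majorize every $2^{-n}\phi_n$, and (3.7) would give $2^n\le2d\|T\|$ for all $n$. $\square$

REMARK. For infinite dimensional $Z=L_r$ and $Y=L_p$, it follows that calmness always yields a multiplier if and only if $p\le r$ or $p=\infty$. For the related problem of extending regular operators, Pisier [13] gives a counterexample from $L_1$ to $L_2$.

We now fix the constraint and let the objective vary. In a Banach space, a *zonoid of length at most $\kappa$* will mean a set

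$$\Big\{\textstyle\sum_nb_nu_n\ \Big|\ |b_n|\le1\Big\},\qquad\text{where }\sum_n\|u_n\|\le\kappa.$$

Such a set is compact, convex and symmetric.

THEOREM 3.3. (Weakest Constraint Qualifications) *Let $H\colon X\to Z$ be a convex relation whose feasible set $C$ is non-empty and closed. Let $\Gamma$ and $P$ be given by (1.3).*

(a) *$H$ is qualified for every target if and only if there is a convex relation $G\supset H$, open at zero, with $G^{-1}(0)=C$.*

(b) *Let $X$ and $Z$ be Banach spaces. Then $H$ is qualified for every order complete Banach lattice if and only if there are a constant $\kappa$ and zonoids $N(w)\subset\hat X$ of length at most $\kappa$, indexed by the unit vectors $w\in Z$, such that*

$$\Big(\xi,\sum_ja_jw_j\Big)\in\Gamma\ \Longrightarrow\ \xi\in P+\sum_ja_jN(w_j)\tag{N}$$

*for all finite sums with $a_j\ge0$ and $\|w_j\|=1$.*

(c) *Let $X$ and $Z$ be normed. Then $H$ is qualified for a given infinite dimensional $L_p$ if and only if there is a constant $\kappa$ with*

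$$\inf_{c_i\in P}m_p(\xi_1-c_1,\dots,\xi_n-c_n)\le\kappa\,m_p(z_1,\dots,z_n)\tag{$\mathrm E_p$}$$

*for all finite families $(\xi_i,z_i)$ in $\Gamma$. In that case it is qualified for every $L_p$ with this exponent.*

PROOF. (a) If $G$ exists, apply (B1) to the program with constraint $G$. Its value is unchanged, and its multiplier serves for $H$.

Conversely, take $Y$ and $J$ from Proposition 2.3 for the cone $P\subset\hat X$. Proposition 2.4 gives a continuous linear $T$ with $J\xi+Tz\ge0$ on $\Gamma$. Put

$$G(x)=\{z\mid J(x,1)+Tz\ge0\}.\tag{3.8}$$

Then $G$ is convex, contains $H$, and has $G^{-1}(0)=\{x\mid(x,1)\in P\}=C$.

Let $x_0\in C$ and let $U$ be a neighbourhood of zero in $X$. Choose a neighbourhood $V$ of zero in $\hat X$ such that $s<1$ and $u-sx_0\in U$ for all $(u,s)\in V$. The set $W=\{z\mid-Tz\in J(V)-S\}$ is a neighbourhood of zero. For $z\in W$ there is $(u,s)\in V$ with $J(u,s)+Tz\ge0$. Adding $(1-s)J(x_0,1)\ge0$ gives

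$$J(x_0+u-sx_0,1)+Tz\ge0.$$

Thus $W\subset G(x_0+U)$, and $G$ is open at zero.

(b) Assume (N), with $N(w)$ generated by $(u_n(w))$. Let $A$ be a bounded operator into an order complete Banach lattice, non-negative on $C\times\{1\}$ and hence on $P$. Put $e(w)=\sum_n|Au_n(w)|$, so that $\|e(w)\|\le\kappa\|A\|$. Let $K'$ be the relation whose graph is the convex cone of all points

$$\Big(z-\sum_ja_jw_j,\ A\xi+\sum_ja_je(w_j)\Big),\qquad(\xi,z)\in\Gamma,\ a_j\ge0,\ \|w_j\|=1.$$

By (N), $K'(0)\ge0$. If $y\in K'(0)$, then $y+ae(w)\in K'(-aw)$ for $a\ge0$ and $\|w\|=1$. So $K'$ is lower semi-continuous at zero. Now (B1) gives (2.6), and Proposition 2.4 applies.

For the converse we use a variant of the free Banach lattice of [1]. Let $P^+$ be the set of $f\in\hat X^*$ which are non-negative on $P$. Let $Y$ consist of all functions $y\colon P^+\to\mathbf R$ for which there is an absolutely summable sequence $(u_n)$ in $\hat X$ with

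$$|y(f)|\le\sum_n|f(u_n)|\qquad(f\in P^+).\tag{3.9}$$

Let $\|y\|$ be the infimum of $\sum\|u_n\|$ over these sequences. This is a lattice norm, since $|y(f)|\le\|f\|\|y\|$. Concatenating sequences shows that absolutely convergent series converge. As an ideal in $\mathbf R^{P^+}$, the Banach lattice $Y$ is order complete.

Define $(A\xi)(f)=f(\xi)$. Then $\|A\|\le1$ and $A(P)\ge0$, so there is a bounded $T$ satisfying (2.6). For each unit vector $w$, choose $(u_n(w))$ as in (3.9) for $y=Tw$, with $\sum\|u_n(w)\|\le\|T\|+1$. Let $N(w)$ be the zonoid it generates.

Suppose (N) fails for $(\xi,z)\in\Gamma$ with $z=\sum a_jw_j$. The set $P+\sum a_jN(w_j)$ is closed and convex, so it can be strictly separated from $\xi$. The separating functional $f$ lies in $P^+$ and satisfies

$$f(\xi)<-\sum_ja_j\sum_n|f(u_n(w_j))|\le-(Tz)(f).$$

This contradicts (2.6).

(c) Assume $(\mathrm E_p)$, and let $A\colon\hat X\to L_p$ be bounded with $A(P)\ge0$. By Proposition 2.1 (a), the cone $\{(z,A\xi)\mid(\xi,z)\in\Gamma\}$ satisfies (2.3) with $M=\kappa\|A\|$. Propositions 2.2 and 2.4 show that $H$ is qualified.

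If $(\mathrm E_p)$ fails for every $\kappa$, choose for each $k\ge1$ a finite family $(\xi_i^k,z_i^k)_i$ in $\Gamma$ with $d_p(\xi^k)>4^km_p(z^k)$. Let $A_k$ be given by Proposition 2.1 (b) for $\xi^k$. Embed the range spaces of the $A_k$ lattice isometrically and disjointly in $L_p$, and put $A=\sum2^{-k}A_k$. This operator is bounded and non-negative on $P$. A bounded solution $T$ of (2.6) would give

$$2^{-k}d_p(\xi^k)\le\big\|\textstyle\bigvee_i(A\xi_i^k)^-\big\|\le\big\|\bigvee_i|Tz_i^k|\big\|\le4^{-k}\|T\|\,d_p(\xi^k).$$

Since $d_p(\xi^k)>0$, this is impossible for large $k$. $\square$

The content of (a) is its converse half: enlarging the constraint is the only way to weaken Borwein's openness hypothesis for all targets at once. Section 4 shows that (N) and $(\mathrm E_p)$ are strictly weaker still.

Two special cases of (c) have close antecedents. When $H$ is the inclusion of a subspace, it corresponds to the characterization of extension into $\ell_p$ in [12]. The case $p=\infty$ is a form of the duality between error bounds and bounded scalar multipliers ([2], [11]).

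We turn to sandwiches. Let $D_1,D_2\subset X$ be intersecting closed convex sets. Consider convex relations $F_1,F_2\colon X\to Y$, both lower semi-continuous at one point of $D_1\cap D_2$, with $F_1\ge F_2$ on $D_1\cap D_2$. The pair $(D_1,D_2)$ has the *sandwich property for $Y$* if, for all such $F_1,F_2$, some continuous affine $L$ satisfies $F_1\ge L$ on $D_1$ and $L\ge F_2$ on $D_2$.

THEOREM 3.4. (Sandwiches) (a) *Let $X$ be normed, and let $H_1,H_2\colon X\to L_p$ be convex relations with non-empty graphs. There is an affine $L$, whose linear part has norm at most $M$, with $H_1\ge L\ge H_2$ if and only if*

$$\Big\|\bigvee_it_i(y_i'-y_i)^+\Big\|_p\le M\,m_p\big((t_i(x_i-x_i'))_i\big)\tag{3.10}$$

*for all finite families with $y_i\in H_1(x_i)$, $y_i'\in H_2(x_i')$ and $t_i\ge0$.*

(b) *For any $X$ and any target $Y$, the pair $(D_1,D_2)$ has the sandwich property for $Y$ if and only if the relation $\Delta(x,x')=\{x-x'\}$, with domain $D_1\times D_2$, is qualified for $Y$. Thus Theorem 3.3 characterizes the sandwich property in each of its three settings.*

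PROOF. For relations with non-empty graphs and values in any target, a linear $T$ satisfies

$$y-y'+T(x-x')\ge0\qquad(y\in H_1(x),\ y'\in H_2(x'))\tag{3.11}$$

exactly when $H_1\ge c-T\ge H_2$ for some $c\in Y$. Indeed, given (3.11), take $c=\inf\{y+Tx\mid y\in H_1(x)\}$; the converse is immediate.

(a) Apply Theorem 3.1 with $\operatorname{Gr}K=\operatorname{Gr}H_1-\operatorname{Gr}H_2$ and $\mu=0$.

(b) If $\Delta$ is qualified, a multiplier for the objective $F_1(x)-F_2(x')$ satisfies (3.11) for the restrictions $H_i$ of $F_i$ to $D_i$.

Conversely, let $A$ be as in Proposition 2.4 for $\Delta$. Write $A(x,x',1)=f_1(x)-f_2(x')$ with $f_1,f_2$ continuous and affine. Then $f_1\ge f_2$ on $D_1\cap D_2$. The sandwich property gives (3.11) for their restrictions, and this is (2.6). $\square$

## 4. Error bounds and examples.

The case $n=1$ of each $(\mathrm E_p)$ is equivalent to $(\mathrm E_\infty)$, namely to

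$$\operatorname{dist}((x,1),P)\le\kappa\|z\|\qquad(z\in H(x)).\tag{4.1}$$

If $C$ lies in a ball of radius $R\ge1$ about zero, then $\|x-c\|\le R(\|x-tc\|+|1-t|)$ for $c\in C$ and $t\ge0$. So for bounded $C$, (4.1) is equivalent to the usual error bound $\operatorname{dist}(x,C)\le\kappa'\|z\|$. Robinson [14] derived such bounds from openness. For many feasible sets the bound can replace openness altogether.

THEOREM 4.1. (Error Bounds) *Let $H$ be a convex relation between Banach spaces. Suppose its feasible set $C$ is closed, and has non-empty interior relative to a closed affine subspace of finite codimension containing it. The following are equivalent:*

(i) *$H$ is qualified for every order complete Banach lattice;*

(ii) *$H$ is qualified for some infinite dimensional $L_p$;*

(iii) *(4.1) holds for some $\kappa$.*

*If $C$ has non-empty interior, they are also equivalent to qualification for every target.*

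PROOF. Clearly (i) implies (ii), and (ii) implies (iii) by Theorem 3.3 (c).

Assume (iii). Let $x_0$ be a relative interior point of $C$. Then $e=(x_0,1)$ is interior to $P$ relative to a closed subspace of finite codimension in $\hat X$. Splitting off a finite dimensional complement shows that the unit ball $B$ of $\hat X$ satisfies

$$B\subset P-re+Q\tag{4.2}$$

for some $r>0$ and some symmetric parallelepiped $Q$ in the complement. By (4.1), $\xi\in P+(\kappa+1)\|z\|B$ for $(\xi,z)\in\Gamma$. Hence (N) holds with the constant zonoid $N(w)=(\kappa+1)(\operatorname{conv}\{\pm re\}+Q)$, and (i) follows.

If $x_0$ is interior to $C$, take $Q=\{0\}$. With $r'=r(\kappa+1)$ we then have $(x,1)+r'\|z\|e\in P$ for $z\in H(x)$. Let $\operatorname{Gr}G$ be the convex hull of $\operatorname{Gr}H$ and $\{x_0\}\times\{z\mid\|z\|\le1/r'\}$.

Any point of $G^{-1}(0)$ has the form $x'=(1-\theta)x+\theta x_0$, where $z\in H(x)$ and $(1-\theta)r'\|z\|\le\theta$. Thus $(x',1)\in P$, and $G^{-1}(0)=C$. For $c\in C$ and $0<\theta\le1$, the set $G((1-\theta)c+\theta x_0)$ contains a ball about zero. So $G$ is open at zero, and Theorem 3.3 (a) applies. $\square$

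In finite dimensional $X$, every non-empty closed feasible set satisfies the hypothesis. Applying the theorem to $\Delta$ gives the following.

COROLLARY 4.2. *Let $D_1,D_2\subset\mathbf R^n$ be closed and convex, with non-empty bounded intersection. The sandwich property holds for all order complete Banach lattices, or equivalently for one infinite dimensional $L_p$, if and only if for some $\kappa$*

$$\operatorname{dist}(x,D_1\cap D_2)\le\kappa\operatorname{dist}(x,D_2)\qquad(x\in D_1).\tag{4.3}$$

PROOF. In the sum norm, the distance of $(x,x')$ from $\Delta^{-1}(0)$ lies between $\operatorname{dist}(x,D_1\cap D_2)$ and $2\operatorname{dist}(x,D_1\cap D_2)+\|x-x'\|$. So (4.3) is the error bound for $\Delta$. Use Theorems 3.4 (b) and 4.1. $\square$

The remaining examples separate our conditions.

EXAMPLE 4.3. Let $C$ be a closed convex set with interior in a Banach space, and let $H(x)=[\operatorname{dist}(x,C),\infty)$. Zero is an endpoint of the range of $H$, so $H$ is not open there. By Theorem 4.1, it is qualified for every target.

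EXAMPLE 4.4. For a non-empty bounded symmetric convex set $W\subset X$, let $H\colon X\to\mathbf R$ have graph $\{(x,z)\mid z\ge0,\ x\in zW\}$. Then $C=\{0\}$. By Proposition 2.4, $H$ is qualified for $Y$ exactly when every continuous linear $A\colon X\to Y$ maps $W$ to an order bounded set. Below, $e_n$ denotes the $n$-th unit vector.

(a) Take $W=[-1,1]\subset\mathbf R$. Then $H$ is qualified for every order complete Banach lattice, but not for $\mathbf R$ ordered by $\{0\}$. So (N) holds, while $H$ has no open enlargement with the same feasible set.

(b) Take $W=\operatorname{conv}\{\pm e_n\}\subset c_0$. The identity shows that $H$ is not qualified for $c_0$. For $A\colon c_0\to L_p$, the function $\bigvee_{i\le n}|Ae_i|$ is at most the average over signs of $|\sum_{i\le n}\pm Ae_i|$, and so has norm at most $\|A\|$. Hence $\bigvee_i|Ae_i|$ exists in $L_p$. Thus every $(\mathrm E_p)$ holds and (N) fails.

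(c) Take $W=\operatorname{conv}\{\pm\lambda_ne_n\}\subset\ell_1$, with $(\lambda_n)$ positive and bounded. If $\lambda\in\ell_p$, then $(\sum\lambda_n^p|Ae_n|^p)^{1/p}$ bounds $A(W)$ in $L_p$. Otherwise $W$ is not order bounded in $\ell_p$. Thus $(\mathrm E_p)$ holds exactly when $\lambda\in\ell_p$, and the conditions $(\mathrm E_p)$ are pairwise distinct. For $\lambda\notin\ell_p$, the relation $K(z)=zW\subset\ell_p$, $z\ge0$, satisfies (3.1) for $n=1$ and has no multiplier.

EXAMPLE 4.5. Let $C$ be the closed unit disc in $\mathbf R^2$. Choose points $x_n\notin C$ for which the arcs $\{f\mid\|f\|=1,\ \langle f,x_n\rangle>1\}$ are pairwise disjoint. Let $\operatorname{Gr}H$ be the convex hull of $C\times\{0\}$ and the points $(x_n,(\|x_n\|-1)/n)$.

An affine function which is non-negative on $C$ is negative at no more than one $x_n$. A large positive number $T$ therefore solves (2.6), and $H$ is qualified for $\mathbf R$. But the error bound fails along $(x_n)$, so $H$ is qualified for no infinite dimensional $L_p$. This gap between scalar multipliers and error bounds is of the kind found in [3].

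## 5. Conclusion.

For convex relations between Banach spaces with non-empty closed feasible set, and for $p<\infty$, we have shown that

$$\text{open}\Rightarrow\text{open enlargement}\Rightarrow(\mathrm N)\Rightarrow(\mathrm E_p)\Rightarrow(\mathrm E_\infty)\Rightarrow\text{qualified for }\mathbf R,$$

and that no arrow reverses. The four middle conditions are exactly what the multiplier theorem requires for, respectively, all targets, all order complete Banach lattices, infinite dimensional $L_p$, and infinite dimensional $L_\infty$. For a single program our criteria cover values in $L_p$ and the pairs of lattices in Theorem 3.2. We have not determined all pairs of Banach lattices for which calmness suffices.

## REFERENCES

1. A. Avilés, J. Rodríguez, and P. Tradacete, *The free Banach lattice generated by a Banach space*, J. Funct. Anal. 274 (2018), 2955–2977.
2. H. H. Bauschke, J. M. Borwein, and W. Li, *Strong conical hull intersection property, bounded linear regularity, Jameson's property (G), and error bounds in convex optimization*, Math. Program. 86 (1999), 135–160.
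3. H. H. Bauschke, J. M. Borwein, and P. Tseng, *Bounded linear regularity, strong CHIP, and CHIP are distinct properties*, J. Convex Anal. 7 (2000), 395–412.
4. J. M. Borwein, *A Lagrange multiplier theorem and a sandwich theorem for convex relations*, Math. Scand. 48 (1981), 189–204.
5. D. Gale, *A geometric duality theorem with economic applications*, Rev. Econom. Stud. 34 (1967), 19–24.
6. A. Kalauch and O. van Gaans, *Pre-Riesz spaces*, De Gruyter, Berlin, 2019.
7. A. G. Kusraev and S. S. Kutateladze, *Subdifferentials: theory and applications*, Kluwer, Dordrecht, 1995.
8. M. Lévy, *Prolongement d'un opérateur d'un sous-espace de $L^1(\mu)$ dans $L^1(\nu)$*, Séminaire d'Analyse Fonctionnelle 1979–1980, Exposé 5, École Polytechnique, Palaiseau.
9. J. Lindenstrauss and L. Tzafriri, *Classical Banach spaces II*, Springer-Verlag, Berlin, 1979.
10. B. Maurey, *Théorèmes de factorisation pour les opérateurs linéaires à valeurs dans les espaces $L^p$*, Astérisque 11 (1974).
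11. K. F. Ng and W. H. Yang, *Regularities and their relations to error bounds*, Math. Program. 99 (2004), 521–538.
12. T. Oikhberg, M. A. Taylor, P. Tradacete, and V. G. Troitsky, *Free Banach lattices*, arXiv:2210.00614.
13. G. Pisier, *Complex interpolation and regular operators between Banach lattices*, Arch. Math. (Basel) 62 (1994), 261–269.
14. S. M. Robinson, *Regularity and stability for convex multivalued functions*, Math. Oper. Res. 1 (1976), 130–143.
15. E. A. Sánchez Pérez and P. Tradacete, *$(p,q)$-regular operators between Banach lattices*, arXiv:1708.03363.
16. D. P. Sinha and A. K. Karn, *Compact operators whose adjoints factor through subspaces of $\ell_p$*, Studia Math. 150 (2002), 17–33.
17. C. Zălinescu, *Hahn–Banach extension theorems for multifunctions revisited*, Math. Methods Oper. Res. 68 (2008), 493–508.
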